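# Deciding determinizability for off-line testing of timed systems with bounded sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-line test generation from timed automata commonly assumes that the specification can be determinized, a property that is undecidable in general. We show that it becomes decidable, and 2EXPSPACE-complete, if one only considers traces in which less than $T$ time units elapse without a restart (an observable action resetting all clocks), with $T$ given in binary. This includes determinizability over a bounded time horizon. The specification may have internal actions, any number of clocks and unboundedly many actions per time unit. No resource of the deterministic automaton is fixed in advance. When such an automaton exists, we compute one with the fewest clocks, not counting the clock that measures the time since the last restart. Ordinary determinizability is consequently decidable for specifications whose timing constraints only concern the first $T$ time units after each restart. We also prove that the determinizability hypothesis cannot simply be dropped. For one-clock specifications of this class, it is undecidable whether a finite region-based test case can force an accepted trace, even when a computable strategy is known to do so.

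## 1 Introduction

A conformance tester feeds a black-box system with inputs, and compares the outputs and delays it observes with a specification. For real-time systems, the specification is often a timed automaton [AD94, KT09]. Internal actions and non-deterministic choices hide its state, so the tester has to account for every run that explains its observations. An on-line tester computes this set during the experiment. An off-line test case is a finite machine built beforehand, normally by determinization, and timed automata cannot always be determinized [AD94].

Henry, Jéron and Markey [HJM18], building on [BJSK12], generate off-line test cases as strategies that limit the tester's losses of control. Their specifications have restart transitions, which cut an experiment into sessions. They assume that the product of the specification and the test purpose is exactly determinized by the game of [BSJK15], and they name a fuller treatment of partial observation as their first direction for future work. This raises two questions. Can one tell whether a product is determinizable? And can winning test cases be synthesized when it is not?

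The known answers to the first question are mostly negative. Determinizability is undecidable [Fin06] (see also [Tri06]). Clemente, Lasota and Piórkowski [CLP22] decide it for automata with one clock and no internal action, when the number of clocks of the result is fixed. They also show that lifting any of these three restrictions brings undecidability back. Otherwise one relies on sufficient conditions [AFH99, BBBB09, BSJK15], or bounds the number of actions in a trace [LRNA15].

Synthesis against non-deterministic timed specifications is also undecidable [DM02, BDMP03, BEG+16], already with one clock [LLPP26]. All these results concern unbounded time. Over a bounded horizon, language inclusion is 2EXPSPACE-complete [ORW09], and Church's problem for monadic second-order logic with order and $+1$ is decidable when implementations are described in that logic [JORW11]. Neither result tells when a finite deterministic automaton suffices. Indeed, one time unit may contain arbitrarily many actions, whose dates may all matter later.

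The current paper answers both questions for sessions of bounded duration.

- **Determinizability is decidable.** On traces whose sessions last less than $T$, it is 2EXPSPACE-complete. The least number of clocks besides a session clock is computable (Theorem 2). The number of sessions is not bounded, and a restart may lead to a hidden location.
- **Without determinizability, synthesis of finite test cases is undecidable.** This holds for region-based test cases, one-clock specifications and a game that is over at date 4 (Theorem 3).

To our knowledge, Theorem 2 is the first decision procedure for determinizability that bounds the resources of neither automaton. Its proof isolates the dates of a trace that cannot be moved without changing some later verdict. We show that a deterministic automaton exists exactly when their number is bounded, and that a finite automaton can recognize them.

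Several ingredients are borrowed. Folding bounded time onto one unit comes from [ORW09]. Critical dates are timed analogues of the memorable values of [BLP10], and invariance under time deformations is used to characterize deterministic timed languages in [BL12, CLP22]. Our boundedness test adapts the ambiguity criterion of [WS91]. The lower bound combines [ORW09] with the reduction of [Fin06].

Section 2 presents the models and Section 3 the testing framework. Section 4 contains the decision procedure, and Section 5 the undecidability result. Proofs are gathered in the appendix.

## 2 Timed automata and folded words

### 2.1 Automata, words and traces

A *timed word* over $\Sigma$ is a sequence $w=(a_1,t_1)\cdots(a_n,t_n)$ with $0\le t_1\le\dots\le t_n$. Its last date is written $t(w)$, with $t(\varepsilon)=0$. Dates are absolute, and $v$ *continues* $u$ if $uv$ is a timed word. We write $u\odot v$ for $u$ followed by $v$ shifted by $t(u)$. For an integer $T\geq1$, let $W_T$ be the set of timed words with $t(w)<T$.

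A *timed automaton* (TA) has finitely many locations, one of them initial, and finitely many clocks. A transition carries an observable or internal action, a guard and a set of clocks to reset. Guards are Boolean combinations of constraints $x\sim n$ and $x-y\sim n$ with integer $n$. Locations carry invariants, which are conjunctions of constraints $x\sim n$. Runs are defined as usual [AD94]. A *TA with inputs and outputs* (TAIO) further splits its observable actions into inputs and outputs.

A TA is *deterministic* if it has no internal action and distinct transitions with the same source and action have disjoint guards. The deterministic automata we look for may use rational constants.

The *trace* of a finite run is the pair $(w,t)$ made of its timed word of observable actions and its duration. A TA with final locations *accepts* $w$ if some run with observable actions $w$ is in a final location just after the last of them. For this purpose invariants can be moved into the guards, since they are convex.

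### 2.2 Folding bounded time

The *points* of a timed word $w$ are the non-zero fractional parts of its dates. They form the set $\mathrm{Pt}(w)$.

**Definition 1.** Let $w\in W_T$, and let $F\subset[0,1)$ be a finite set containing $\{0\}\cup\mathrm{Pt}(w)$. The *column* of $p\in F$ lists, in the order of $w$, the letters $(a_i,\lfloor t_i\rfloor)$ such that $t_i$ has fractional part $p$. It ends with a separator $|$. The *folding* $\mathrm{fold}_F(w)$ concatenates the columns in increasing order. It is *reduced* if $F=\{0\}\cup\mathrm{Pt}(w)$.

Foldings are words over $\Gamma=(\Sigma\times\{0,\dots,T-1\})\cup\{|\}$. The second component of a letter is its *level*. A word is a folding if and only if it ends with a separator and levels do not decrease within a column.

Two facts will be used repeatedly. The order of the letters in $w$ is the lexicographic order on (level, position in the folding). The comparison of a difference of dates with an integer only depends on the two levels and on the order of the two columns.

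**Definition 2.** A *classifier* is a map $f$ from $W_T$ to a finite set. It is *regular* if there are a morphism $h$ from $\Gamma^*$ to a finite monoid and a map $\mathrm{out}$ such that $f(w)=\mathrm{out}(h(\mathrm{fold}_F(w)))$ for all $w$ and $F$.

**Proposition 1.** *Acceptance by a TA $\mathcal A$, possibly with internal actions, is a regular classifier on $W_T$. One may take the transition monoid of a computable non-deterministic finite automaton with $2^{\mathrm{poly}(|\mathcal A|,T)}$ states.*

A *retiming* is an increasing bijection $\theta$ of $[0,1)$, extended by $\theta(n+p)=n+\theta(p)$ for integers $n$. Any increasing map between finite subsets of $(0,1)$ extends to a retiming. Retimings preserve foldings, so $f(\theta(w))=f(w)$ for every regular classifier $f$.

## 3 Testing framework

### 3.1 Specifications and sessions

We start from the product of a specification and a test purpose, as built in [HJM18], and simply call it a specification.

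**Definition 3.** A *specification* is a TAIO $\mathcal P$ together with:

- a set of *accepting configurations*, given by one guard per location;
- a possibly empty set of observable *restart actions*, all of whose transitions reset all clocks.

A trace is *accepted* if some run with that trace ends in an accepting configuration.

In [HJM18] there is one restart action, and it leads to the initial location. We need neither restriction. We also drop their assumption that infinite runs have infinite duration, which fails as soon as an input is accepted at all times.

Cutting a word after each restart divides it into *sessions*. A word is *$T$-timely* if each letter occurs less than $T$ time units after the preceding restart, or after date 0 if there is none. A trace $(w,t)$ is $T$-timely if, in addition, the same holds of the date $t$. A *session clock* is a clock reset exactly by the restart actions. We always denote it by $z$.

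**Definition 4.** A specification is *determinizable* if some deterministic TAIO with accepting configurations has the same traces and the same accepted traces. It is *$T$-determinizable* if this can be achieved on $T$-timely traces.

Without restart actions, $T$-determinizability is determinizability over the horizon $[0,T)$.

**Example 1.** Parcels enter a belt during the first time unit, each signalled by an output $\mathit{in}$. On one of these transitions, chosen non-deterministically, the specification resets a clock $x$. Afterwards it may emit $\mathit{scan}$ once, under a guard $G$. After $n$ entries at distinct dates, there are $n$ possible values of $x$, whatever $G$ is. Yet the specification is 3-determinizable when $G$ is $1\le x\le2$, and not when $G$ is $x=1$.

For the following specifications, bounding the sessions will lose nothing.

**Definition 5.** A location is *untimed* if its invariant and its outgoing guards are $\mathit{true}$, and its accepting guard is $\mathit{true}$ or $\mathit{false}$. A specification is *$T$-settling* if a run is in an untimed location whenever its current session has lasted at least $T$.

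This covers systems that a watchdog restarts in time, and systems that wait indefinitely for a restart once their timed task is over.

### 3.2 From traces to words

Let $\dashv$ and $\checkmark$ be new letters, and set
$$L(\mathcal P)=\{w(\dashv,t)\mid (w,t)\text{ is a trace}\}\cup\{w(\checkmark,t)\mid (w,t)\text{ is accepted}\}.$$
Adding transitions for these letters, towards a new final location, gives a TA $\mathcal A_{\mathcal P}$ that accepts $L(\mathcal P)$. It is deterministic if $\mathcal P$ is.

## 4 Translating determinizability into a counting problem

We first treat a single session, described by a regular classifier $f$ on $W_T$.

### 4.1 Critical points

Let $p\in\mathrm{Pt}(u)$ and $p'\in(0,1)$, with no other point of $u$ in the closed interval between them. The word $u[p\to p']$ is obtained by replacing each date $n+p$ of $u$ by $n+p'$.

**Definition 6.** The point $p$ is *critical* in $u$ if $f(uv)\ne f(u[p\to p']\,v)$ for some such $p'$ and some $v\in W_T$ continuing both words. The set of critical points is $\mathrm{Crit}(u)$. The *width* of $f$ is $\mathrm{wd}(f)=\sup_u|\mathrm{Crit}(u)|$.

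**Example 2.** In Example 1, let $f$ be membership in $L(\mathcal P)$, and let parcels enter at dates $0<t_1<\dots<t_n<1$. Under $x=1$, every $t_i$ is critical, as a scan at date $t_i+1$ shows. Under $1\le x\le 2$, the possible scan dates form the interval $[t_1+1,t_n+2]$, and only $t_1$ and $t_n$ are critical.

Definition 6 moves one point at a time, but the non-critical points can in fact be moved together. Say that a finite set $S\subset(0,1)$ *supports* $u$ if $f(uv)=f(\theta(u)v)$ whenever the retiming $\theta$ fixes each element of $S$ and $v$ continues both $u$ and $\theta(u)$.

**Proposition 2.** *For every $u\in W_T$:*

1. *$\mathrm{Crit}(\theta(u))=\theta(\mathrm{Crit}(u))$ for every retiming $\theta$;*
2. *in Definition 6, one may take $p'>p$ arbitrarily close to $p$;*
3. *$\mathrm{Crit}(u)$ is the least set that supports $u$.*

A deterministic TA *computes* $f$ if its locations are labelled so that each $w\in W_T$ leads to a location labelled $f(w)$.

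**Theorem 1.** *A regular classifier $f$ is computed by a deterministic TA with one clock $z$ that is never reset and $k$ other clocks if and only if $\mathrm{wd}(f)\le k$. In that case, integer constants and diagonal-free guards suffice.*

A bound on the width only limits the number of dates to be stored. To see that finitely many locations suffice, we push the non-critical points of the past away from the points of the future. The past then acts on the future through a bounded number of monoid elements.

### 4.2 Making the criterion effective

On foldings, moving a point exchanges two adjacent factors, and a finite automaton can detect that this changes the value of $f$. The width is infinite exactly when such a position can be pumped.

**Proposition 3.** *It is decidable whether a regular classifier has finite width. If monoid elements and letters take $B$ bits, and products, $h$ on letters and $\mathrm{out}$ are computable in space $\mathrm{poly}(B)$, then space $\mathrm{poly}(B)$ suffices.*

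*If the width is finite, it is computable, and so is an automaton as in Theorem 1. Otherwise, for every $n$, some word with $O(n)$ letters has at least $n$ critical points.*

The number of dates that an exact monitor must retain is therefore either bounded or, in the worst case, linear in the length of the word. The criterion is not specific to automata.

**Corollary 1.** *Consider monadic second-order logic over the positions of a timed word, with predicates for the letters, the order, $t_i\sim n$ and $t_j-t_i\sim n$. Given a sentence and $T$, one can decide whether its models in $W_T$ form the language of a deterministic TA.*

### 4.3 Accounting for restarts

Just after a restart, the tester's knowledge is a set $Q$ of locations of $\mathcal A_{\mathcal P}$, with all clocks at 0. Let $K_Q$ be the set of $T$-timely words accepted from there, and write $Q\approx Q'$ if $K_Q=K_{Q'}$.

A *complete session* is a word $s\in W_T$ that ends with its only restart. Let $\delta(Q,s)$ be the set of locations reached from $Q$ just after $s$. Then
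$$s\odot w\in K_Q\iff w\in K_{\delta(Q,s)}.\tag{1}$$
Call $Q$ *reachable* if it is obtained from $Q_0=\{l_0\}$ by iterating $\delta$, where $l_0$ is the initial location.

A deterministic automaton need not compute $\delta(Q,s)$, but it must compute its class. We thus define a classifier $f_Q$ on $W_T$:

- if $w$ has no restart, $f_Q(w)$ is the truth value of $w\in K_Q$;
- if $w$ starts with the complete session $s$, $f_Q(w)$ is the $\approx$-class of $\delta(Q,s)$.

**Proposition 4.** *Each $f_Q$ is regular. Some deterministic TAIO with a session clock and $k$ other clocks agrees with $\mathcal P$ on $T$-timely traces if and only if $\mathrm{wd}(f_Q)\le k$ for every reachable $Q$.*

**Theorem 2.** *Given a specification $\mathcal P$ and an integer $T$ in binary, deciding whether $\mathcal P$ is $T$-determinizable is 2EXPSPACE-complete. Hardness holds without restart actions.*

*When the answer is positive, one can compute a witness with integer constants and a session clock. Its number of other clocks is the least possible, even among witnesses with rational constants.*

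**Corollary 2.** *A $T$-settling specification is determinizable if and only if it is $(T+1)$-determinizable. Hence, given $T$ and a $T$-settling specification, determinizability is decidable in 2EXPSPACE, and a witness is computable.*

The witness gives exact verdicts on the traces concerned. It supplies the deterministic arena from which a construction such as that of [HJM18] starts, whenever there is one.

## 5 Test cases without determinization

A test case might reach its purpose without tracking the whole specification. We now ask whether this can be decided. As with the rank-lowering strategies of [HJM18], a test case selects an action and a region in which to play it.

**Definition 7.** A *test case* consists of:

- a complete, deterministic, diagonal-free TA over the observable actions and a private action $\iota$;
- a granularity $1/g$ and a maximal constant, whose regions refine its guards;
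- a map that assigns to each pair of a location and a region either an *offer* (an input or $\iota$) or *wait*.

In a run of the test case, outputs may occur at any time, and other actions only when they are offered. Time may elapse as long as it does not leave a region that carries an offer. We require that no run of finite duration has infinitely many actions but only finitely many outputs.

The test case *forces the purpose* of $\mathcal P$ if each of its runs of infinite duration has a prefix whose trace, with $\iota$ erased, is accepted by $\mathcal P$.

**Theorem 3.** *It is undecidable whether some test case forces the purpose of a given specification $\mathcal P$. This holds even if $\mathcal P$ has one clock and no restart action, is 5-settling, admits every trace, and a strategy with unbounded computable memory is known to force the purpose by date 4. It also holds if test cases are restricted to one clock and integer constants.*

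Since $\mathcal P$ admits every trace, no implementation can fail the test. Forcing the purpose then means winning without any loss of control.

The reduction questions the tester many times during one time unit, and once more during the next. A tester with finitely many clocks has forgotten the dates of one of the first questionings. The implementation can interleave the last one with it in any order, and so run a two-tape automaton on the two lists of answers.

## 6 Conclusion

For sessions of bounded duration, determinizability is decidable and has the same complexity as time-bounded language inclusion. Counting critical points gives both the criterion and the least number of clocks. Synthesis of finite test cases for arbitrary specifications, in contrast, remains undecidable.

Some restriction such as the bound on sessions is necessary, by [Fin06]. It would be useful to relax it, for instance by letting deterministically reset clocks run across restarts. We have not determined the worst-case size of the deterministic automaton, and a symbolic algorithm would be needed before the criterion can be tried on real specifications.

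# Appendix

The proofs follow the order of the paper.

## A Folded words

**Proof of Proposition 1.** Assume that $\mathcal A$ has no invariants. Annotate each transition with truth values for the atomic constraints of its guard, in every way that makes the guard true. A non-empty timed word over annotated transitions fails to be an accepting run exactly when it contains one of these errors:

- the first transition does not leave the initial location;
- two consecutive transitions do not match;
- the last transition is internal or does not enter a final location;
- one truth value is wrong.

The empty word is accepted if the initial location is final.

Each error involves at most three occurrences, together with the absence of certain letters before, between or after them. For a wrong truth value, these occurrences are the transition itself and the last earlier resets of the clocks concerned (or date 0 if there is none). By the two facts following Definition 1, a finite automaton detects the error on any folding, by guessing the three levels in advance and the three positions on the fly. It has $\mathrm{poly}(|\mathcal A|,T)$ states. Complementing it and intersecting with the set of foldings gives an automaton $N'$, with $2^{\mathrm{poly}(|\mathcal A|,T)}$ states, for the foldings of accepting runs.

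The required automaton reads $\mathrm{fold}_F(w)$ and simulates $N'$. It guesses an annotated transition for each letter, inserts internal transitions in the columns, and inserts columns of internal transitions after separators. An accepting run on $w$ provides such guesses. Conversely, by density, the inserted columns can be given positions among the elements of $F$, which yields an accepting run on $w$. ∎

## B Critical points

**Proof of Proposition 2.** *Item 1.* Apply $\theta$, or its inverse, to $u$, $p'$ and $v$. This preserves the values of $f$.

*Item 2.* Let $(p',v)$ witness that $p$ is critical. If $p'<p$, apply a retiming that fixes the other points of $u$, sends $p'$ to $p$, and sends $p$ to some $p''>p$. It turns $u[p\to p']$ into $u$ and $u$ into $u[p\to p'']$. So we may assume $p'>p$. A retiming that fixes $\mathrm{Pt}(u)$ then brings $p'$ as close to $p$ as desired.

*Item 3.* Let $\theta$ fix $\mathrm{Crit}(u)$, and let $v$ continue $u$ and $\theta(u)$. We turn $u$ into $\theta(u)$ by moving one point $p$ at a time to $\theta(p)$. We first move the points with $\theta(p)>p$, in decreasing order, and then those with $\theta(p)<p$, in increasing order.

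No move meets another point. When $p$ goes up, each $q>p$ is at $\max(q,\theta(q))>\theta(p)$. When $p$ goes down, each $q<p$ is at $\theta(q)<\theta(p)$.

Each intermediate word is a retiming of $u$, so the point being moved is not critical, by item 1. The last date of that word is $t(u)$ or $\theta(t(u))$, so $v$ continues it. Hence no move changes the value of $f$, and $\mathrm{Crit}(u)$ supports $u$.

Now let $S$ support $u$, and suppose that $p\in\mathrm{Crit}(u)\setminus S$. By item 2, some witness $p'>p$ has no element of $S$ in $[p,p']$. Then $u[p\to p']=\theta(u)$ for a retiming $\theta$ that fixes $S$, a contradiction. ∎

**Lemma B.1.** *Let $\mathcal D$ be a complete deterministic TA with rational constants, started at date 0 in any configuration. Every word of $W_T$ has a retiming $u$ such that each $p\in\mathrm{Pt}(u)$ satisfies one of the following:*

1. *the run on $u$ resets some clock for the last time at a date with fractional part $p$;*
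2. *for all $p'$ close enough to $p$, the words $u$ and $u[p\to p']$ lead to the same location, with the same last reset date for each clock.*

*Proof.* Let all constants be multiples of $1/g$. Regard a clock with initial value $c$ as reset at date $-c$. Choose the points of $u$ pairwise incongruent modulo $1/g$, and incongruent to 0 and to these dates $-c$.

Each atomic constraint along the run compares a difference of two dates with a multiple of $1/g$. When $p$ moves, this difference either does not change or is not a multiple of $1/g$. A small move therefore preserves the sequence of transitions. Unless case 1 holds, it also preserves the last reset dates. ∎

**Proof of Theorem 1.** *Necessity.* Let $\mathcal D$ compute $f$, and take $u$ as in Lemma B.1. Retiming does not change the number of critical points. By Proposition 2(2), a critical point cannot be in case 2. Each critical point is thus held by its own clock, which is not $z$. Hence $|\mathrm{Crit}(u)|\le k$.

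*Sufficiency.* Assume $\mathrm{wd}(f)\le k$. The *residual* of $u$ is
$$\rho(u)=\bigl(t(u),\ v\mapsto f(uv)\bigr),$$
where $v$ ranges over the continuations of $u$ in $W_T$. Since $f(\theta(u)v)=f(u\,\theta^{-1}(v))$, retimings act on residuals by $\theta\rho(u)=\rho(\theta(u))$. For the same reason, the supports of $u$, and hence $\mathrm{Crit}(u)$, only depend on $\rho(u)$.

*Step 1: there are finitely many orbits of residuals.* Let $S=\{s_0<\dots<s_m\}$ consist of 0, the fractional part of $t(u)$, and $\mathrm{Crit}(u)$. Then $m\le k+1$. Write the reduced folding of $u$ as
$$\mu_0\,|\,\lambda_0\ \mu_1\,|\,\lambda_1\cdots\mu_m\,|\,\lambda_m,$$
where $\mu_j|$ is the column of $s_j$. The *type* of $u$ consists of $m$, $\lfloor t(u)\rfloor$, the index of the fractional part of $t(u)$, and all the $h(\mu_j)$ and $h(\lambda_j)$. There are finitely many types.

We claim that $S$ and the type determine $\rho(u)$. They clearly determine $t(u)$. Let $v$ continue $u$, and decompose its folding along $S$ in the same way:
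$$\mathrm{fold}_{S\cup\mathrm{Pt}(v)}(v)=\mu'_0\,|\,\lambda'_0\cdots\mu'_m\,|\,\lambda'_m.$$
Choose $\theta$ fixing $S$ such that, in each interval of $[0,1)\setminus S$, the points of $\theta(u)$ lie strictly before those of $v$. By Proposition 2(3),
$$f(uv)=f(\theta(u)v)=\mathrm{out}\bigl(h(\mu_0\mu'_0\,|\,\lambda_0\lambda'_0\cdots\mu_m\mu'_m\,|\,\lambda_m\lambda'_m)\bigr).$$
This proves the claim. Two words of the same type have the same set $S$ after a retiming, so their residuals lie in the same orbit.

*Step 2: updating a residual.* The set $(\{0\}\cup\mathrm{Crit}(u))+\mathbb N$ cuts $[0,T)$ into singletons and open intervals. We call them *cells* and number them from left to right.

For $t\ge t(u)$, the set $\mathrm{Crit}(u)$ together with the fractional part of $t$ (if non-zero) supports $u(a,t)$. All critical points of $u(a,t)$ are thus among these. We claim that the orbit of $\rho(u)$, the letter $a$ and the number of the cell of $t$ determine both the orbit of $\rho(u(a,t))$ and which of these points are critical in $u(a,t)$.

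Let $(u_1,t_1)$ and $(u_2,t_2)$ have the same such data. After a retiming, $\rho(u_1)=\rho(u_2)$, and $t_1$ and $t_2$ lie in the same cell. Take $\theta$ fixing $\mathrm{Crit}(u_1)$ with $\theta(t_1)=t_2$. Then $(a,t_2)$ continues both $u_1$ and $\theta(u_1)$, so
$$\theta\rho(u_1(a,t_1))=\rho(\theta(u_1)(a,t_2))=\rho(u_1(a,t_2))=\rho(u_2(a,t_2)).$$
The claim follows, using Proposition 2(1) for the critical points.

*Step 3: the automaton.* After reading $u$, the location stores the orbit of $\rho(u)$, which determines the label $f(u)$. For each critical point $p$, in increasing order, it also stores the name of a clock last reset at a date $j+p$, together with the integer $j$.

For such a clock $x$, the comparison $t\sim n+p$ is the constraint $x\sim n-j$. The comparison $t\sim n$ is $z\sim n$. Diagonal-free guards with integer constants therefore identify the cell of the current date.

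By Step 2, the automaton then knows the next orbit and which points are critical. It releases the clocks of the other points. If the fractional part of the current date is a new critical point, it resets a free clock, which exists because $\mathrm{wd}(f)\le k$. By Step 1, there are finitely many locations. ∎

**Proof of Proposition 3.** *Recognizing critical points.* Colour the letters other than separators as *past* or *future*. We claim that $p\in\mathrm{Pt}(u)$ is critical if and only if there is a coloured word $\alpha\mu\beta\gamma$ with the following properties.

- (a) Both $\alpha\mu\beta\gamma$ and $\alpha\beta\mu\gamma$ are foldings. Deleting the future letters of the former, and then its empty columns except the first, gives the reduced folding of $u$.
- (b) The factors $\alpha$, $\beta$ and $\gamma$ end with a separator, and $\mu$ consists of the past letters of the column of $p$. Neither $\beta$ nor the first column of $\gamma$ contains a past letter.
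- (c) For some $n$, past letters have level at most $n$ and future letters have level at least $n$. In $\alpha\beta\mu\gamma$, no future letter of level $n$ precedes a past letter of level $n$.
- (d) $\mathrm{out}(h(\alpha\mu\beta\gamma))\ne\mathrm{out}(h(\alpha\beta\mu\gamma))$.

Given a witness $(p',v)$ with $p'>p$, fold $uv$ along $F=\{0,p'\}\cup\mathrm{Pt}(uv)$, with $u$ as the past and $v$ as the future. Let $\alpha$ be the columns before $p$, and $\gamma$ the columns from $p'$ on. Then $\alpha\beta\mu\gamma=\mathrm{fold}_F(u[p\to p']v)$, and (a)–(d) hold with $n=\lfloor t(u)\rfloor$.

Conversely, give positions to the columns so that the past letters of $\alpha\mu\beta\gamma$ get their dates in $u$. Let $p'$ be the position of the first column of $\gamma$. By (c), all past letters precede all future letters in both timed words. These words are thus $uv$ and $u[p\to p']v$ for the same $v$, and $p$ is critical by (d).

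A finite automaton $C$ with $\varepsilon$-moves guesses $\alpha\mu\beta\gamma$ from left to right. It reads the letters that survive the deletion in (a), and a mark $\star$ just before $\mu$. Its state holds the images of the four factors under $h$, and $O(\log T)$ bits to check (a)–(c). Thus $C$ accepts exactly the reduced foldings marked at a critical column.

*Counting marks.* We show that the width is infinite if and only if $C$ has states $q,q'$ and paths
$$\text{initial}\xrightarrow{\ \lambda\ }q,\qquad q\xrightarrow{\ \kappa\ }q,\qquad q\xrightarrow{\kappa_1\star\kappa_2}q',\qquad q'\xrightarrow{\ \kappa\ }q',\qquad q'\xrightarrow{\ \nu\ }\text{final},$$
where $\lambda,\nu\in\Gamma^*$ and $\kappa=\kappa_1\kappa_2\in\Gamma^+$.

If these paths exist, $\lambda\kappa^n\nu$ is accepted with the mark in any of the $n$ copies of $\kappa$. It is then the reduced folding of a word with $O(n)$ letters and at least $n$ critical points.

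Conversely, let a folding have accepted mark positions $i_1<\dots<i_N$, with accepting paths $\pi_1,\dots,\pi_N$. Colour each pair $j<j'$ by the state of $\pi_{j'}$ just after letter $i_j$ and the state of $\pi_j$ just after letter $i_{j'}$. For $N$ large, Ramsey's theorem gives $j_1<\dots<j_5$ whose pairs all have the same colour $(q,q')$. Let $\kappa$ be the factor between positions $i_{j_2}$ and $i_{j_4}$. On this factor, $\pi_{j_5}$ loops on $q$, $\pi_{j_1}$ loops on $q'$, and $\pi_{j_3}$ goes from $q$ to $q'$ through its mark. The rest of $\pi_{j_3}$ provides $\lambda$ and $\nu$.

*Effectiveness.* The paths can be guessed letter by letter in three copies of $C$, whose states take $O(B)$ bits. Savitch's theorem gives the space bound.

A product of $k+1$ copies of $C$ with distinct marks tests whether $\mathrm{wd}(f)>k$, so a finite width is computable. Finally, enumerate the automata of the form given in Theorem 1 with $k=\mathrm{wd}(f)$. By Proposition 1, one can test whether each of them computes $f$, and by Theorem 1 one of them does. ∎

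**Proof of Corollary 1.** By the two facts following Definition 1, each atomic predicate is definable in monadic second-order logic on foldings. By Büchi's theorem, the sentence effectively defines a regular classifier. Theorem 1 and Proposition 3 then apply. ∎

## C Restarts

**Proof of Proposition 4.** Consider the following subsets of $W_T$, each accepted by a TA of polynomial size:

- the words that contain a restart;
- for each location $l$, the words without restart that are accepted from $l$;
- for all $l$ and $l'$, the words that start with a complete session leading from $l$ to $l'$.

The *profile* of a word records which of these sets contain it. The profile determines $f_Q$. So $f_Q$ is regular, with the product of the monoids of Proposition 1.

*Necessity.* Take a deterministic TAIO as in the statement. Add the transitions of Section 3.2, add the guard $z<T$ everywhere, and complete the result. This gives a deterministic TA $\mathcal D$ for $K_{Q_0}$ with the same clocks.

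Let $Q$ be reached by a sequence of complete sessions, and start $\mathcal D$ in the configuration it has after that sequence. By (1), it accepts $K_Q$ from there.

If $u$ contains a restart, then $f_Q(uv)=f_Q(u)$ for all $v$. As $f_Q$ is invariant under retimings, $u$ has no critical point.

Otherwise, retime $u$ as in Lemma B.1. Let $p$ be critical, with a witness $(p',v)$ where $p'$ is close to $p$, and put $u'=u[p\to p']$. If $v$ has no restart, exactly one of $uv$ and $u'v$ is in $K_Q$. If $v$ has a restart, cut it after the first one. Then $\delta(Q,uv)\not\approx\delta(Q,u'v)$, so by (1) there is a word $w$ such that exactly one of $(uv)\odot w$ and $(u'v)\odot w$ is in $K_Q$.

In both cases a common continuation separates $u$ from $u'$. So $p$ is in case 1 of the lemma, with a clock other than $z$. Hence $\mathrm{wd}(f_Q)\le k$.

*Sufficiency.* Choose one reachable set $Q$ in each reachable class. Take for each $f_Q$ the automaton of Theorem 1, all over the same clocks, and add the guard $z<T$ everywhere. Redirect each restart transition whose target is labelled by a class to the initial location of the automaton of that class, and let it reset all clocks. Delete the other restart transitions, and make final the locations labelled *true*. By (1), starting in the automaton of the class of $Q_0$, we get a deterministic diagonal-free TA for $K_{Q_0}$.

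It remains to turn this TA into a TAIO. Record in each location the region $r$ in which it was entered, and keep the reachable pairs $(l,r)$. Shortening the last delay of a trace gives a trace. So the time successors of $r$ in which $\dashv$ leads to a final location form an initial segment of the sequence of time successors.

If this segment is empty, delete $(l,r)$. If it is the whole sequence, use the invariant *true*. Otherwise it is delimited by one constraint $x<c$ or $x\le c$, which becomes the invariant. Declare accepting the configurations from which $\checkmark$ leads to a final location, and remove the transitions on $\dashv$ and $\checkmark$.

Since traces are closed under prefixes, the result has exactly the required traces and accepted traces. No clock has been added. ∎

**Proof of Theorem 2.** *Upper bound.* Elements of the product monoid take $2^{\mathrm{poly}(|\mathcal P|,T)}$ bits, which is doubly exponential in the size of the input. Within such space we can list the profiles that occur, by guessing foldings letter by letter.

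This list gives the reachable sets. It also gives $\approx$, since $Q\not\approx Q'$ exactly when some sequence of complete sessions leads from $(Q,Q')$ to a pair separated by a word without restart. We then apply Proposition 3 to $f_Q$ for each reachable $Q$, and conclude by Proposition 4.

The least number of clocks besides $z$ is the largest of these widths. The construction in the proof of Proposition 4 attains it, with integer constants.

*Lower bound.* We use the following result of [ORW09]. Given TAs $\mathcal A$ and $\mathcal B$ without internal actions, and $N$ in binary, it is 2EXPSPACE-hard to decide whether $\mathcal B$ accepts every word of $\mathcal A$ with dates in $[0,N)$.

Take the transitions of $\mathcal A$ as letters. Let $U\subseteq W_N$ consist of the words that are not accepting runs of $\mathcal A$, and of the words whose timed sequence of actions is accepted by $\mathcal B$. (If runs are required to have strictly increasing dates, a repeated date is one more way of not being a run.) A TA of polynomial size accepts $U$, and the inclusion holds if and only if $U=W_N$.

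Let $T=N+2$. Consider the words $w\,(\#,N)\,w'$ of $W_T$, where $w\in W_N$ and $w'$ only uses a new letter $a$. Let $H$ contain those for which $w\in U$ or two letters of $w'$ are exactly one time unit apart. Complete a TA for $H$ with a sink, and take its final locations as accepting. This gives a specification $\mathcal P$ without restarts that admits every trace, and accepts a trace exactly when its word is in $H$.

If $U=W_N$, then $H$ contains all words of the above shape, and $\mathcal P$ is $T$-determinizable. Otherwise pick $w\notin U$, and $p_1<\dots<p_n$ in $(0,1)\setminus\mathrm{Pt}(w)$. In the word
$$w\,(\#,N)(a,N+p_1)\cdots(a,N+p_n),$$
each $p_i$ is critical, as witnessed by $(a,N+1+p_i)(\checkmark,N+1+p_i)$. So $f_{Q_0}$ has infinite width, and $\mathcal P$ is not $T$-determinizable. ∎

**Proof of Corollary 2.** Determinizability clearly implies $(T+1)$-determinizability.

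For the converse, define the *truncation* of a word by replacing, in each session, every relative date larger than $T$ by $T$. The result is $(T+1)$-timely. From relative date $T$ until the next restart, a run only visits untimed locations, and that restart resets all clocks. Delays can therefore be removed or inserted freely in this part of the run. Hence a word is in $L(\mathcal P)$ if and only if its truncation is.

Let $\mathcal D$ be the deterministic TA built in the proof of Proposition 4 for the bound $T+1$. We simulate it on the truncation of the input, storing its region after each letter. A letter read with $z<T$ is handled as in $\mathcal D$. For a letter read with $z\ge T$, we choose the transition and update the stored region using the unique time successor of that region in which $z=T$. A restart resets all clocks, both real and simulated.

This deterministic TA accepts $L(\mathcal P)$. The last part of the proof of Proposition 4 turns it into a TAIO. ∎

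## D Test cases

We prove Theorem 3 by reduction from the halting problem for a deterministic one-tape Turing machine started on a blank tape.

**A rational relation.** Let $c_0=q_0\square\square$ be the initial configuration. Let $c_{i+1}$ be $c_i$ if $c_i$ is halting, and otherwise the successor of $c_i$ with one blank appended. The computable infinite word $\xi=c_0\#c_1\#\cdots$ is ultimately periodic if and only if the machine halts. Call its alphabet $\Delta$.

A sequential transducer $\varphi$ first writes $c_0\#$, and then rewrites each $c_i\#$ into $c_{i+1}\#$, lagging by at most two letters. Make it total over $\Delta\cup\{\bot\}$ in an arbitrary way. If $u$ is a prefix of $\xi$, then $\varphi(u)$ is a strictly longer prefix of $\xi$.

Two words *clash* if neither is a prefix of the other. Let $R$ be the set of pairs $(u,v)$ such that $v$ clashes with $u$ or with $\varphi(u)$. It is recognized by a finite automaton $\mathcal R$ that reads one letter at a time from either of two tapes. This automaton guesses which comparison to make, and makes it with a bounded buffer. In other words, $(u,v)\in R$ if and only if $\mathcal R$ accepts some interleaving of $u$ and $v$.

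**Lemma D.1.** *If $u$ and $v$ are prefixes of $\xi$, then $(u,v)\notin R$. If $|u|=|v|$ and $u$ is not a prefix of $\xi$, then $(u,v)\in R$.*

*Proof.* In the first case, $u$, $v$ and $\varphi(u)$ are all prefixes of $\xi$.

In the second case we may assume $v=u$, since otherwise they clash. Let $u'$ be the longest common prefix of $u$ and $\xi$. Then $\varphi(u')$ is longer than $u'$, and is a prefix of both $\varphi(u)$ and $\xi$. So $u$ and $\varphi(u)$ differ at position $|u'|+1$. ∎

**The specification.** The inputs are the letters of $\Delta$. The outputs include two *prompts*, $\mathit{first}$ and $\mathit{next}$. The *answer* at a date is $a$ if the set of inputs at that date is $\{a\}$, and $\bot$ otherwise.

For $p\in[0,1)$, the *record* of $p$ gives the sets of prompts and inputs at dates $1+p$ and $2+p$. We call $p$ *prompted* if its record contains a prompt.

A finite automaton $\mathcal M$ reads the records of the prompted $p$, in increasing order. It accepts if some factor satisfies all of the following:

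- each record of the factor contains exactly one prompt;
- within the factor, the prompts of each of the two time units form a word of $\mathit{first}\cdot\mathit{next}^*$;
- the corresponding interleaving of the two lists of answers is accepted by $\mathcal R$.

The transitions of $\mathcal M$ are the remaining outputs. Their occurrences during $[3,4)$ form the *certificate*. It is *correct* if:

1. for each $p$, date $3+p$ carries exactly one transition, labelled by the record of $p$, if $p$ is prompted, and no transition otherwise;
2. the transitions form an accepting path of $\mathcal M$.

The specification $\mathcal P$ has one clock $x$, and allows every action in every location. It has two absorbing untimed locations, *Sink* and *Accept*, and only the latter is accepting. Every other location has an internal transition to *Sink*. The initial location has invariant $x<1$, and internal transitions to two branches with invariant $x\le4$.

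The first branch resets $x$, thereby guessing $p$. It notes what occurs at $x=1$, $x=2$ and $x=3$. If condition 1 fails for $p$, it moves silently to *Accept* when $x>3$. The second branch does not reset $x$, and moves silently to *Accept* at $x=4$ if condition 2 fails.

Thus $\mathcal P$ is 5-settling and admits every trace. If the certificate is incorrect, the trace is accepted from date 4 on. If it is correct, no prefix is accepted.

**A winning strategy.** Let the tester react only to the earliest prompt of each date, which it recognizes with one clock. It answers $\mathit{first}$ at once with the first letter of $\xi$, and $\mathit{next}$ with the letter of $\xi$ that follows its previous answer. (Before any $\mathit{first}$, it does nothing.)

In every factor considered by $\mathcal M$, both lists of answers are then prefixes of $\xi$. By Lemma D.1, $\mathcal M$ rejects, so no certificate is correct. This computable strategy always forces the purpose by date 4. If the machine halts, $\xi$ is ultimately periodic, and the strategy is a test case with one clock and integer constants.

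**No test case wins if the machine does not halt.** Fix a test case with $k$ clocks and granularity $1/g$. Its *state* is the pair of its location and region.

Any finite run can be extended without outputs up to any later date, ending with a delay. Indeed, if we fire each offer upon reaching its region, time diverges by the requirement in Definition 7. We call this *idling*.

Suppose that a run has reached date $d$ with valuation $\eta$. An interval $[d,d']$ of length less than $1/g$ is *quiet* if no value $\eta(x)+e$ with $0\le e\le d'-d$ is a multiple of $1/g$.

To *question* the tester at dates $d_1<\dots<d_\ell$ of a quiet interval, we emit $\mathit{first}$ at $d_1$ and $\mathit{next}$ at the other dates. After each prompt, the tester fires its offers without delay until it waits. No other action takes place.

This is a legal run. During each delay no clock reaches a multiple of $1/g$. So the region can only change when clocks that have just been reset leave 0, and the tester is waiting at that moment.

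For the same reason, the state before a prompt determines the answer and the state before the next prompt, whatever the dates are. The answers are therefore the first $\ell$ letters of an ultimately periodic word $\beta_s$, which only depends on the state $s$ at date $d$. There are finitely many states, and $\xi$ is not ultimately periodic. So we can fix $\ell$ such that no $\beta_s$ agrees with $\xi$ on its first $\ell$ letters.

We now build a run that is never accepted.

1. Idle until date 1, let the tester fire its offers until it waits, and let a small delay pass. This brings us to the start of a quiet interval $I=[d,d']\subset(1,2)$.
2. Choose disjoint closed intervals $J_0,\dots,J_k$ of positive length in the interior of $I$. Question the tester at $\ell$ interior dates of each, with no action in between. Each $J_i$ is quiet, because clocks reset earlier in $I$ stay in $(0,1/g)$. None of the lists of answers $u_0,\dots,u_k$ is a prefix of $\xi$.
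3. Idle until date $d+1$. If it is not reset, each of the $k$ clocks equals a multiple of $1/g$ at no more than one date of $I+1$. Some interval $J_i+1$ contains none of these dates. Idle until it starts. It is quiet, because clocks reset in the meantime stay in $(0,1/g)$.
4. The current state determines the list $v$ of answers to any questioning of length $\ell$ in $J_i+1$. By Lemma D.1, $(u_i,v)\in R$. Take an interleaving accepted by $\mathcal R$, and question the tester at dates of $J_i+1$ whose fractional parts realize this interleaving with those used in $J_i$. Then $\mathcal M$ accepts the sequence of records.
5. Emit a correct certificate during $[3,4)$, idling between its outputs, and then idle forever.

This run has infinite duration and no accepted prefix. Hence some test case forces the purpose if and only if the machine halts, and in that case one clock and integer constants suffice. ∎
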